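# Minimax Rates of Real-Time k-Monotone Estimation in the Sup-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—When all the data are available, requiring an estimate to be $k$-monotone does not affect its sup-norm rate. This paper shows that for $k\ge2$ the requirement has a polynomial cost in real time. We consider equispaced Gaussian regression on $[0,1]$ over a $k$-monotone Hölder class of any order $r>k-1$. After an initial warm-up period, the estimate at $x$ may use only the data up to $x+\delta$, and it is never revised. We determine the minimax risk up to constants, uniformly in the lag $\delta$. For convex functions with bounded second derivative, the optimal rate at zero lag is $n^{-1/5}$ instead of $(\log n/n)^{2/5}$, and recovering the latter takes a lag of order $(n\log^4n)^{-1/15}$. A polynomial cost persists for the median loss. For $r\ge k$ we also find, up to logarithms, the trade-off between accuracy and violation of the constraint.

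## I. INTRODUCTION

Monotone and convex functions are the first two of the classes of $k$-monotone functions, which are defined by a nonnegative $k$th derivative. A basic question in their estimation is whether an estimator can have the prescribed shape without losing accuracy. For a complete data set, the answer is yes. Following work on the convex case [9], Lebair and Shen constructed a $k$-monotone estimator with sup-norm rate $(\log n/n)^{r/(2r+1)}$ over Hölder classes of order $r\in(k-1,k]$ [7], and proved the matching lower bound [8]. This is also the unconstrained rate [13]. Indeed, a shape can be imposed after estimation at no cost in rate; see, e.g., [2].

The motivating applications in [8] include system identification and control. In such settings the variable is often time, and an estimate that has been reported or acted upon cannot be changed. A $k$-monotone estimate is then the trajectory of $k$ integrators driven by a nonnegative input. Without a shape constraint, recursive filters attain the usual nonparametric rates [6]. In linear filtering, a lag of a few time constants gives nearly the full benefit of smoothing [1]. Filters for monotone and convex trends were developed in [5], [12]. They refit the past at each step, so their successive outputs need not lie on one curve of the prescribed shape. We know of no minimax theory for estimators that are both irrevocable and shape preserving. The closest phenomenon known to us occurs in pursuit games, where a pursuer with imprecise observations falls behind an equally fast target [11].

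This paper determines the minimax risk of such estimators for every $k$, every Hölder order $r>k-1$, and every lag, in the model of [8] with a warm-up period. Monotonicity costs nothing. For $k\ge2$, however, a zero-lag $k$-monotone estimate of $f$ can be no more accurate than an estimate of $f^{(k-1)}$. On the classes of [8], the optimal rate is $n^{-1/(2k+1)}$. Thus the real-time rate deteriorates as $k$ grows, while the batch rate improves.

The reason is that $f^{(k)}$ may vanish at any moment. An overestimate of $f^{(k-1)}$ can then never be taken back, so it must be avoided. A systematic underestimate is also harmful, because it accumulates under integration.

Section II states the main result (cf. Theorem II.1). Sections III and IV construct the hypotheses and the estimator, and Section V completes the proof. Section VI treats the critical lag, approximate shape preservation, and the median loss.

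*Notation:* We write $\|u\|_I:=\sup_I|u|$, and $\|u\|_p$ for the $L_p[0,1]$-norm. The set $\mathcal P$ consists of the polynomials of degree less than $k$, and $[i:j]:=\{i,\dots,j\}$. Positive constants $c,C$ may change from line to line and depend only on the parameters $k,r,L,\sigma,a$ below. We write $x\asymp y$ if $cy\le x\le Cy$. Given $N\in\mathbb N$, put $\ell:=1/N$, $t_j:=j\ell$, and call $B_j:=[t_{j-1},t_j]$ the $j$th block. Finally, $v$ is a fixed $C^\infty$ probability density supported in $(1/3,2/3)$.

## II. PROBLEM FORMULATION

For $k\ge2$, let $\mathcal S_k$ be the set of continuous functions on $[0,1]$ whose $k$th distributional derivative on $(0,1)$ is a nonnegative measure. Let $\mathcal S_1$ be the set of nondecreasing functions. Fix $r>k-1$ and $L>0$, put $m:=\lceil r\rceil$, and define

$$H^r_L:=\{f\in C^{m-1}[0,1]:\ |f^{(m-1)}(x)-f^{(m-1)}(y)|\le L|x-y|^{r-m+1}\ \ \forall x,y\}.$$

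We observe

$$y_i=f(x_i)+\sigma\xi_i,\qquad x_i=i/n,\quad i\in[0:n],\tag{1}$$

where $f\in\mathcal F:=\mathcal S_k\cap H^r_L$, $\sigma>0$, and the $\xi_i$ are iid standard normal.

Fix a warm-up time $a\in(0,1/2]$. An estimator $\hat f$ has *lag* $\delta\in[0,1]$ if, for each $x$, the value $\hat f(x)$ is a measurable function of the $y_i$ with $x_i\le\max\{a,x+\delta\}$. Without a warm-up, a zero-lag estimate of $f(0)$ would rest on one observation. Define

$$R_n(\delta):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_\infty,$$

where the infimum is over estimators with lag $\delta$ and values in $\mathcal S_k$. The batch problem is the case $\delta=1$. Put $s:=\max\{r,k\}$ and

$$h_n:=\Big(\frac{\log n}{n}\Big)^{\frac1{2r+1}},\quad \rho_n:=h_n^r,\quad \ell_n:=n^{-\frac1{2s+1}},\quad \eta:=\frac{1}{\sqrt n\,\max\{\delta,\ell_n\}^{k-1/2}}.$$

**Theorem II.1.** *Fix $k\ge2$, $r>k-1$, $L,\sigma>0$ and $a\in(0,1/2]$, and consider the model (1). For all sufficiently large $n$, uniformly in $\delta\in[0,1]$,*

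$$R_n(\delta)\asymp\Big(\frac{\log n}{n}\Big)^{\frac r{2r+1}}+\frac{1}{\sqrt n\,\max\{\delta,\ n^{-1/(2s+1)}\}^{k-1/2}}=\rho_n+\eta.\tag{2}$$

*The lower bound $c\eta$ holds even for the $L_1$ loss.*

We use one result on the batch problem. By [8, Theorem II.1 and Corollary V.2], for $k\ge1$, $r>k-1$ and large $n$,

$$R_n(1)\ge c\rho_n.\tag{3}$$

For $k\ge2$, fix a sequence $\mathcal C$ of $k$-monotone polynomials that is uniformly dense in $\mathcal S_k$. One exists because Bernstein polynomials preserve $k$-monotonicity. Choosing the first suitable member of $\mathcal C$ makes the selections below measurable. Replacing an estimator by a nearly closest member of $\mathcal C$ shows that (3) also holds for unconstrained estimators.

Unless stated otherwise, $k\ge2$ and $n$ is large. We write $g:=f^{(k-1)}$.

## III. CONSTRUCTION OF HYPOTHESIS FUNCTIONS

As in [8], the hypotheses are local perturbations of a $k$-monotone function. The additional feature is that their $k$th derivative can be switched off.

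### A. Hypotheses with Interruptions

Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$ with $\|\varphi^{(k)}\|_\infty\le1$. Fix a power of two $\theta$ such that

$$400\,\theta\le\min\{\|\varphi'\|_1,\|\varphi^{(k-1)}\|_1\}.\tag{4}$$

Suppose $\delta\le\delta_0$, a small constant. Let $\ell=1/N$ be the smallest power of two with $\ell\ge\max\{\ell_n,\delta/\theta\}$. By taking $\delta_0$ small, we may assume that $N$ exceeds any prescribed constant. For a small constant $c_0>0$, set

$$b:=\theta\ell\ge\delta,\qquad\lambda:=c_0n^{-1/2}\ell^{-k-1/2},$$

so that $\lambda b\asymp\eta$.

For a Borel set $O\subset[0,1]$, let $\chi_O(x):=\int v(z)\mathbf 1\{x-bz\notin O\}\,dz$. For $\omega\in\{-1,1\}^N$, define $f=f_{\omega,O}$ by $f^{(q)}(0)=0$ for $q<k$ and

$$f^{(k)}(x)=\lambda\chi_O(x)\Big[1+\sum_{j=1}^N\omega_j\varphi^{(k)}\Big(\frac{x-t_{j-1}}\ell\Big)\Big].$$

Call a block *clean* if $\chi_O=1$ on it.

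**Lemma III.1.** *If $c_0$ is small enough, the hypotheses satisfy the following conditions.*

- **(C1)** *$f_{\omega,O}\in\mathcal F$ and $0\le f_{\omega,O}^{(k)}\le2\lambda$.*
- **(C2)** *The restriction of $f_{\omega,O}$ to $[0,x]$ depends on $O$ only through $O\cap[0,x)$. If $[x,x')\subset O$, then $f_{\omega,O}$ agrees with a member of $\mathcal P$ on $[x+b,x']$.*
- **(C3)** *If $B_j$ is clean, reversing $\omega_j$ changes $f_{\omega,O}$ by $\pm2\lambda\ell^k\varphi((\cdot-t_{j-1})/\ell)$. The two laws of the data are within total variation distance $1/2$.*

*Proof.* The bounds on $f^{(k)}$, condition (C2), and the first part of (C3) follow from the definition.

Since $\ell\ge\ell_n$, we have $\lambda\le c_0\ell^{s-k}$. If $r\le k$, then $g$ is $2c_0$-Lipschitz. If $r>k$, then $\|f^{(k+q)}\|_\infty\le C\lambda\ell^{-q}$ for $q\le m-k$, so the Hölder seminorm is at most $C\lambda\ell^{k-r}\le Cc_0$. Here $C$ does not depend on $c_0$, which gives (C1).

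In (C3), the squared distance between the mean vectors is at most $4\lambda^2\ell^{2k}(n\ell+1)\le8c_0^2$. This gives the total variation bound. $\square$

Suppose that $B_j$ is clean, $\omega_j$ is a uniform sign, and the other parameters are fixed. By (C3) and the two-point argument behind Assouad's lemma [14, Chapter 2], every estimator $\hat u$ satisfies

$$\mathbb E\int_{B_j}|\hat u-f^{(q)}|\ge\tfrac12\lambda\ell^{k-q+1}\|\varphi^{(q)}\|_1,\qquad q\in[0:k-1].\tag{5}$$

### B. Reduction to Derivative Estimation

We prove the lower bound in a form that allows violations of the constraint. If $u$ is continuous and $u^{(k)}$ is a locally finite signed measure on $(0,1)$, let $\mathcal V(u)$ be the mass of its negative part. Otherwise put $\mathcal V(u):=\infty$. Thus $\mathcal V(u)$ is the total decrease of $u^{(k-1)}$, and $u\in\mathcal S_k$ exactly when $\mathcal V(u)=0$.

**Proposition III.2.** *Let $\delta\in[0,1]$ and $V\ge0$. If $\hat f$ has lag $\delta$ and $\sup_{\mathcal F}\mathbb E\mathcal V(\hat f)\le V$, then, with $\eta/0:=\infty$,*

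$$R:=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1\ge c\,\eta\min\{1,\eta/V\}^{k-1}.$$

*Proof.* If $\delta>\delta_0$, then $\eta\asymp n^{-1/2}$, and it suffices to test two constant functions. Let $\delta\le\delta_0$. Write $e:=\hat f-f$, and let $\hat g$ be the left-continuous version of $\hat f^{(k-1)}$. Then $\hat g(t)$ is determined by the restriction of $\hat f$ to $[0,t]$.

Let $T\in[8\ell,1/2]$ be a power of two, and divide $[1/2,1)$ into windows of length $T$. Draw $\omega$ uniformly. Independently for each window $W=[\alpha,\alpha+T)$, do nothing with probability $1/2$. Otherwise draw $t$ uniformly from $[\alpha,\alpha+T/2]$ and *stop at $t$*, by including $[t+b,\alpha+T)$ in $O$.

Fix $W$. Let $\mathbb E$ denote expectation over this prior and the data. Let $\mathbb E^0$ and $\mathbb E^t$ be the conditional expectations given no stop in $W$ and given a stop at $t$. Let $\mathcal V_W$ be the negative mass of $\hat f^{(k)}$ in $W$.

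After a stop at $t$, (C1) and (C2) give $g\le g(t)+4\lambda b$ on the last quarter of $W$. Let $v_W$ be the density $v$ rescaled to that quarter. Integrating by parts $k-1$ times,

$$\hat g(t)-g(t)\le4\lambda b+\mathcal V_W+\int v_W(\hat g-g)\le4\lambda b+\mathcal V_W+CT^{-k}\int_W|e|.$$

By (C2), the stop does not alter $f$ on $[0,t+b]$, and $t+b\ge\max\{a,t+\delta\}$. Hence $\hat g(t)-g(t)$ has the same law with and without the stop, and

$$\mathbb E^0(\hat g(t)-g(t))_+\le4\lambda b+\mathbb E^t\Big[\mathcal V_W+CT^{-k}\int_W|e|\Big].\tag{6}$$

Choose a smooth $w$ with $0\le w\le1$, supported in $(\alpha,\alpha+T/2)$, equal to one on $[\alpha+T/8,\alpha+3T/8]$, and with $|w^{(k-1)}|\le CT^{1-k}$. Integration by parts gives

$$\Big|\int w(\hat g-g)\Big|\le CT^{1-k}\int_W|e|.$$

Combine this with the integral of (6) over $t$, using $|x|=2x_+-x$. Since stopping and not stopping each have probability $1/2$,

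$$\mathbb E^0\int w|\hat g-g|\le4\lambda bT+2T\,\mathbb E\mathcal V_W+CT^{1-k}\,\mathbb E\int_W|e|.$$

If there is no stop in $W$, the $T/(4\ell)$ blocks in $[\alpha+T/8,\alpha+3T/8]$ are clean. By (4) and (5), the left side is therefore at least $50\lambda bT$. Summing over the $1/(2T)$ windows yields

$$23\lambda b\le2TV+CT^{1-k}R.$$

If $V\le\theta\lambda$, take the largest admissible $T$ with $TV\le10\lambda b$. Then $T\ge\min\{1/2,5\lambda b/V\}$ and $R\ge c\lambda bT^{k-1}$, as required.

If $V>\theta\lambda$, then $\eta(\eta/V)^{k-1}\le C\lambda\ell^k$. Summing (5) over all blocks, with $q=0$ and $O=\emptyset$, gives $R\ge c\lambda\ell^k$. $\square$

## IV. CONSTRUCTION OF THE ESTIMATOR

The estimator joins local $k$-monotone fits. A scalar feedback rule adjusts the mass of the $k$th derivative of each piece, so that errors do not accumulate. In this section $N\ge3$ is arbitrary.

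### A. A Monotone Tracker

Given $Z_1,\dots,Z_N$, set $Q_0:=0$, $\hat G_0:=-\infty$, and

$$\hat G_j:=\max\{\hat G_{j-1},\,Z_j-Q_{j-1}\},\qquad Q_j:=Q_{j-1}+\hat G_j-Z_j.\tag{7}$$

Thus $\hat G$ rises just enough to keep its partial sums above those of $Z$. The recursion for $Q$ is of Lindley type [10], and the feedback of accumulated error resembles sigma-delta modulation [3]. The running maximum of the $Z_j$ would lose a factor $\sqrt{\log N}$ in the next lemma.

**Lemma IV.1.** *Let $G_1\le\dots\le G_N$ and $\gamma>0$. Let the $Z_j$ be independent Gaussian variables with variances at most $\gamma^2$ and $\mathbb EZ_j\le G_j+\gamma$. Then*

$$\sum_{j=1}^N\mathbb E|\hat G_j-G_j|\le7N\gamma+\sum_{j=1}^N(G_j-\mathbb EZ_j).$$

*Proof.* By (7), $Q_i\ge0$ for all $i$, and $Q_i=0$ whenever $\hat G_i>\hat G_{i-1}$. Fix $j$, put $z:=G_j+2\gamma$, and let $\tau$ be the first index with $\hat G_\tau>z$.

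For $i\le j$, on $\{\tau\ge i\}$, we have $\tau=i$ exactly when $Z_i>z+Q_{i-1}$. In that case $\hat G_i-z$ is the excess of $Z_i$ over this threshold. The threshold is determined by the past and exceeds $\mathbb EZ_i$. A Gaussian variable conditioned to exceed such a threshold has mean excess at most its standard deviation. Hence

$$\mathbb E[(\hat G_\tau-z)\mathbf 1\{\tau\le j\}]\le\gamma.$$

On $\{\tau\le j\}$, let $\tau'$ be the last index in $[\tau:j]$ with $Q_{\tau'}=0$. Then $\hat G_j=\hat G_{\tau'}$. Since $Q_\tau=Q_{\tau'}=0$,

$$\sum_{\tau<i\le\tau'}(\hat G_i-z)=\sum_{\tau<i\le\tau'}(Z_i-z).$$

All terms on the left are positive, so

$$\hat G_j-z\le(\hat G_\tau-z)+\max_{\tau\le i'\le j}\sum_{\tau<i\le i'}(Z_i-z).$$

For $i\le j$ we have $\mathbb E\exp(2(Z_i-z)/\gamma)\le1$. By the maximal inequality for supermartingales, applied after the stopping time $\tau$, the maximum exceeds $x$ with conditional probability at most $e^{-2x/\gamma}$. Therefore $\mathbb E(\hat G_j-G_j)_+\le2\gamma+\gamma+\gamma/2$.

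The lemma follows from $|x|=2x_+-x$ and $\sum_j(\hat G_j-Z_j)=Q_N\ge0$. $\square$

### B. Joining Local Fits

Let $v_j(t):=\ell^{-1}v((t-t_{j-1})/\ell)$. For $u\in C^{k-1}[0,1]$, let $\mathsf T_tu\in\mathcal P$ be its Taylor polynomial at $t$. For $j\in[1:N]$, define

$$P_ju:=\int v_j(t)\,\mathsf T_tu\,dt,\qquad S_ju(x):=u(x)\int_x^1v_j+\int_0^xv_j(t)\,\mathsf T_tu(x)\,dt.$$

Here $P_ju$ is an averaged Taylor polynomial [4]. The function $S_ju$ is the $v_j$-average of the functions that follow $u$ up to $t$ and $\mathsf T_tu$ afterwards. Hence it equals $u$ to the left of $B_j$ and $P_ju$ to the right of $B_j$. If $u\in\mathcal S_k$, then $(S_ju)^{(k)}=\Phi_ju^{(k)}$, where $\Phi_j(x):=\int_x^1v_j$.

Integration by parts produces no boundary terms in the identity

$$\int_0^xv_j(t)(x-t)^qu^{(q)}(t)\,dt=(-1)^q\int_0^xu(t)\,\partial_t^q[v_j(t)(x-t)^q]\,dt,\tag{8}$$

and the same holds with upper limit $1$. Thus $P_j$ extends to bounded measurable $u$. Each $\ell^q(P_ju)^{(q)}(t_j)$ is the integral of $u$ against a function bounded by $C/\ell$ and supported in the middle third of $B_j$.

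Put $S_0:=0$, $P_0:=0$, $S_{N+1}:=\mathrm{id}$ and $B_0=B_{N+1}:=\emptyset$. For $j\in[0:N]$, define

$$\Delta_j:=S_{j+1}-S_j,\qquad J_j:=B_j\cup B_{j+1},\qquad M_j(u):=\ell^{1-k}\!\!\sum_{i\in\{j,j+1\}\cap[1:N]}\!\!\|P_iu\|_{B_i}.$$

The operators $\Delta_j$ sum to the identity. They preserve $k$-monotonicity because $0\le\Phi_1\le\dots\le\Phi_N\le1$. The function $\Delta_ju$ vanishes to the left of $J_j$ and equals $(P_{j+1}-P_j)u$ to its right. By (8),

$$\|\Delta_ju\|_{J_j}+\ell^{k-1}M_j(u)\le C\|u\|_{J_j}.\tag{9}$$

Now let $q_0,\dots,q_N$ be $k$-monotone polynomials, and let $\hat G_1\le\dots\le\hat G_N$. For $j\in[1:N-1]$, the measure $\nu_j:=(\Delta_jq_j)^{(k)}$ is nonnegative and supported in $J_j$. Let $\hat\nu_j$ be its multiple of mass $\hat G_{j+1}-\hat G_j$. If $\nu_j=0$, place this mass at $t_j$ instead. Define

$$\hat f(x):=\Delta_0q_0(x)+\sum_{j=1}^{N-1}\int\frac{(x-t)_+^{k-1}}{(k-1)!}\,d\hat\nu_j(t)+\Delta_Nq_N(x).\tag{10}$$

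Then $\hat f\in\mathcal S_k$. Its restriction to $[0,t_i]$ depends only on the $q_j$ with $j\le i$ and the $\hat G_j$ with $j\le i+1$.

For $f\in\mathcal F$, the numbers $G_j:=(P_jf)^{(k-1)}=\int v_jg$ are nondecreasing. Put $e_j:=\hat G_j-G_j$, $e_0=e_{N+1}:=0$, and

$$U:=\max_j\|q_j-f\|_{J_j},\qquad H_j:=M_j(q_j-f)+|e_j|+|e_{j+1}|.$$

**Lemma IV.2.** *For each $i_0\in[1:N]$ there is $\Pi_{i_0}\in\mathcal P$ such that, for $i\in[i_0:N]$ and $T\ge(i-i_0+1)\ell$,*

$$\|\hat f-f-\Pi_{i_0}\|_{B_i}\le C\Big(U+T^{k-2}\ell\sum_{j=i_0-1}^iH_j\Big).\tag{11}$$

*Moreover,*

$$\|\hat f-f\|_\infty\le C\Big(U+H_0+\ell\sum_{j=0}^NH_j\Big).\tag{12}$$

*Proof.* For $j\in[0:N]$, let $D_j$ be the $j$th term of (10) minus $\Delta_jf$, so that $\hat f-f=\sum_jD_j$.

The mass of $\nu_j$ is $((P_{j+1}-P_j)q_j)^{(k-1)}$, which differs from $G_{j+1}-G_j$ by at most $CM_j(q_j-f)$. Hence $\hat\nu_j-\nu_j$ has total variation at most $CH_j$. For $j\le N-1$, set

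$$p_j(x):=(P_{j+1}-P_j)(q_j-f)(x)+\int\frac{(x-t)^{k-1}}{(k-1)!}\,d(\hat\nu_j-\nu_j)(t),$$

omitting the integral when $j=0$. Then $D_j=0$ to the left of $J_j$, and $D_j=p_j$ to its right. By (9) and the equivalence of norms on $\mathcal P$,

$$\|D_j\|_{J_j}\le C(U+\ell^{k-1}H_j),\qquad|p_j^{(q)}(t_j)|\le C\ell^{k-1-q}H_j.\tag{13}$$

The choice of masses gives $p_j^{(k-1)}=e_{j+1}-e_j$ for $j\ge1$.

Let $x\in B_i$. Then

$$(\hat f-f)(x)=\sum_{j<i}p_j(x)+(D_{i-1}-p_{i-1})(x)+D_i(x).$$

By (13), the last two terms are bounded by the right side of (11). Put $c_j(x):=(x-t_j)^{k-1}/(k-1)!$. For $j\in[i_0:i-1]$, (13) also gives

$$|p_j(x)-(e_{j+1}-e_j)c_j(x)|\le C\ell T^{k-2}H_j.$$

If $i>i_0$, summation by parts yields

$$\sum_{j=i_0}^{i-1}(e_{j+1}-e_j)c_j=-e_{i_0}c_{i_0}+e_ic_{i-1}+\sum_{j=i_0+1}^{i-1}e_j(c_{j-1}-c_j).$$

On $B_i$ we have $|c_{i-1}|\le\ell^{k-1}$ and $|c_{j-1}-c_j|\le\ell T^{k-2}$. This proves (11) with

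$$\Pi_{i_0}:=\sum_{j<i_0}p_j-e_{i_0}c_{i_0}.$$

The same polynomial works for $i=i_0$, because $|c_{i_0}|\le\ell^{k-1}$ on $B_{i_0}$. Finally, $\|\Pi_1\|_\infty\le CH_0$ by (13), so (12) follows on taking $i_0=T=1$. $\square$

### C. Local Polynomial Estimates

On $(x_{i-1},x_i]$, let $Y$ be the polynomial of degree less than $m$ that interpolates $y_{i-m+1},\dots,y_i$. Near the origin, use the first $m$ observations instead. Each $y_i$ enters $Y$ with a bounded coefficient, supported within $m/n$ of $x_i$. The interpolation error for $f$ is at most $Cn^{-r}$. Consequently, for bounded $\psi$, the variable $\int\psi(Y-f)$ is Gaussian and

$$\Big|\mathbb E\int\psi(Y-f)\Big|\le Cn^{-r}\|\psi\|_1,\qquad\operatorname{Var}\int\psi Y\le\frac Cn\|\psi\|_2^2.\tag{14}$$

Let $\pi_I$ be the $L_2(I)$-projection onto polynomials of degree less than $m$. Let $d(f,I')$ be the uniform distance on $I'$ from $f$ to these polynomials, so that $d(f,I')\le C|I'|^r$. Apply (14) to the Legendre basis of $I$. For intervals $I\subset I'\subset[0,1]$ with $|I'|\le12|I|$, this gives

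$$\|\pi_IY-f\|_{I'}\le C\big(d(f,I')+n^{-r}+(n|I|)^{-1/2}\,\Xi_I\big),\tag{15}$$

where $\Xi_I$ is the largest absolute value among $m$ centered Gaussian variables of variance at most one. This subsection also applies when $k=1$.

## V. PROOF OF THE MAIN RESULT

*Proof.* The lower bounds follow from (3) and Proposition III.2 with $V=0$. For the upper bound, we specify the inputs $q_j$ and $Z_j$ of (7) and (10) in two cases. In both cases $\ell\asymp\max\{\delta,\ell_n\}$. Since $r>1$,

$$\ell^{1-k}n^{-r}\le\ell^{1-k}n^{-1}\le\ell^{1-k}(n\ell)^{-1/2}\asymp\eta.\tag{16}$$

**Case 1: $\delta\ge\ell_n$.** Take $N:=\lceil3/\delta\rceil$. Divide each block into cells of length $h:=\ell/\lceil\ell/h_n\rceil\asymp\min\{\ell,h_n\}$. Let $\tilde f:=\pi_IY$ on each cell $I$, with either one-sided value at an endpoint. Norms involving $\tilde f$ are essential suprema. Put

$$U_0:=\|\tilde f-f\|_\infty,\qquad\rho:=\sqrt{\log n/(nh)}.$$

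By (15) and the Gaussian tail bound, there is a constant $A$ such that

$$\mathbb EU_0\le C\rho,\qquad\mathbb E[U_0\mathbf 1\{U_0\ge A\rho\}]\le1/n.\tag{17}$$

If $\ell\ge h_n$, then $\rho\asymp\rho_n$. Otherwise $\rho\asymp\sqrt{\log n}\,\ell^{k-1}\eta\le C\eta$. Thus $\rho\le C(\rho_n+\eta)$.

Call $q\in\mathcal C$ *feasible* for $j$ if

$$\|q-\tilde f\|_{J_j}<\inf_{q'\in\mathcal C}\|q'-\tilde f\|_{J_j}+A\rho.$$

Let $q_j$ be the first feasible polynomial for which $M_j(q-Y)$ is within $\eta$ of its infimum over the feasible ones. Since $f$ lies in the closure of $\mathcal C$, we always have $U\le2U_0+A\rho$.

If $U_0<A\rho$, then $f$ is a uniform limit of feasible polynomials, so $M_j(q_j-Y)\le M_j(f-Y)+\eta$. Using (9) on the complementary event, we obtain

$$M_j(q_j-f)\le2M_j(Y-f)+\eta+C\ell^{1-k}U_0\mathbf 1\{U_0\ge A\rho\}.\tag{18}$$

By (14), (16) and (17), $\mathbb EM_j(q_j-f)\le C\eta$.

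Set $Z_j:=(P_jY)^{(k-1)}$. These variables depend on $Y$ only in the middle thirds of distinct blocks, so they are independent for large $n$. By (14) and (16), the mean and standard deviation of $Z_j-G_j$ are at most $C\eta$ in absolute value. Lemma IV.1 gives $\ell\sum_j\mathbb E|e_j|\le C\eta$. Also $\mathbb E|e_1|\le C\eta$, because $\hat G_1=Z_1$. Hence (12) yields

$$\mathbb E\|\hat f-f\|_\infty\le C(\rho_n+\eta).\tag{19}$$

For $x\in B_i$, the value $\hat f(x)$ uses only data up to time $(i+1)\ell+m/n\le x+3\ell\le x+\delta$.

**Case 2: $\delta<\ell_n$.** Take $N:=\lceil1/\ell_n\rceil$, so that $\eta\asymp\ell^{s-k+1}$. Define $q_0,q_1,Z_1,Z_2$ as in Case 1. They use only data up to time $3\ell\le a$, and the bounds obtained for them remain valid.

The other inputs are predicted. For $j\in[3:N+1]$, let $I_j$ be the first quarter of $B_{j-2}$, and put

$$I_j':=[t_{j-3},\min\{t_j,1\}],\qquad u_j:=\pi_{I_j}Y,\qquad\zeta_j:=\ell^{1-k}\|u_j-f\|_{I'_j}.$$

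If $r\ge k$, then $\ell^{1-k}d(f,I_j')\le C\ell^{r-k+1}\le C\eta$. If $r<k$, then $\ell^{1-k}d(f,I_j')$ is at most $C$ times the increase of $g$ over $I'_j$. These increases sum to at most $3L$, and $\ell\asymp\eta$. In either case, (15) and (16) give

$$\ell\sum_j\mathbb E\zeta_j\le C\eta.\tag{20}$$

Let $q_{j-1}$ be the first member of $\mathcal C$ that minimizes $\|q-u_j\|_{J_{j-1}}$ to within $\ell^{k-1}\eta$. Since $J_{j-1}\subset I'_j$, we have by (9)

$$\|q_{j-1}-f\|_{J_{j-1}}\le\ell^{k-1}(2\zeta_j+\eta),\qquad M_{j-1}(q_{j-1}-f)\le C(\zeta_j+\eta).\tag{21}$$

Bounding the maximum of these errors by their sum and using $\ell^{k-1}\le\ell$, we get $\mathbb EU\le C(\rho_n+\eta)$.

For $j\in[3:N]$, set $Z_j:=(P_ju_j)^{(k-1)}$. Then $|Z_j-G_j|\le C\zeta_j$ and $\operatorname{Var}Z_j\le C\eta^2$. The variables $Z_1,\dots,Z_N$ depend on $Y$ in intervals at least $\ell/12$ apart, so they are independent.

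We also have $\mathbb EZ_j\le G_j+C\eta$. For $r\ge k$, this follows from $\mathbb E\zeta_j\le C\eta$. For $r<k$ we have $m=k$, so $Z_j=u_j^{(k-1)}$. By Rodrigues' formula and integration by parts, $(\pi_{I_j}f)^{(k-1)}$ is an average of $g$ over $I_j$ with nonnegative weights. It is at most $G_j$, because $g$ is nondecreasing. The interpolation bias adds at most $C\eta$.

Lemma IV.1 and (20) now give $\ell\sum_j\mathbb E|e_j|\le C\eta$. Together with (12), (20) and (21), this proves (19).

For $x\in B_i$ with $i\ge2$, the latest prediction used is $u_{i+1}$, which is available before time $t_{i-1}\le x$. Thus $\hat f$ has lag zero. $\square$

## VI. IMPLICATIONS AND EXTENSIONS

Throughout this section, $r>k-1$, and the model and warm-up are those of Section II.

### A. The Zero-Lag Rate and the Critical Lag

**Corollary VI.1.** *Let $k\ge2$.*

*(i) If $\delta\le\ell_n$, the minimax $L_p$ risk of $k$-monotone estimators with lag $\delta$ has order $n^{-(s-k+1)/(2s+1)}$ for every $p\in[1,\infty]$. For $r\in(k-1,k]$ this is $n^{-1/(2k+1)}$.*

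*(ii) We have $R_n(\delta_n)=O(\rho_n)$ if and only if $\liminf\delta_n/\delta_n^*>0$, where*

$$\delta_n^*:=\big(n(\log n)^{2r}\big)^{-\frac1{(2r+1)(2k-1)}}.$$

*Proof.* The two terms of (2) are equal at $\delta=\delta_n^*$, and $\ell_n=o(\delta_n^*)$. Both statements therefore follow from Theorem II.1. $\square$

The rate in (i) is the classical rate for the $(k-1)$th derivative of a function of smoothness $s$ [13]. The lag in (ii) exceeds the bandwidth $h_n$ by a power of $n$. Neither effect occurs without the constraint, or for $k=1$.

**Proposition VI.2.** *For every $r>0$, there is an unconstrained zero-lag estimator $\bar f$ with $\sup_{H^r_L}\mathbb E\|\bar f-f\|_\infty\le C\rho_n$. For $k=1$, we have $R_n(\delta)\asymp\rho_n$ uniformly in $\delta$.*

*Proof.* Divide $[0,1]$ into $\lceil1/h_n\rceil$ equal cells. On each cell let $\bar f:=\pi_IY$, where $I$ is the cell two places earlier, or the first cell if there is none. The risk bound follows from (15).

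If $f$ is nondecreasing, the running supremum of $\bar f$ is within $\|\bar f-f\|_\infty$ of $f$. It is monotone and has lag zero. The lower bound is (3). $\square$

The lower bound also applies when the estimate need only respect a smoothness bound, such as a limit on acceleration.

**Corollary VI.3.** *Let $r=k\ge2$. Every estimator with lag $\delta$ and values in $H^k_L$ has maximal sup-norm risk at least $c(\rho_n+\eta)$ over $H^k_L$.*

*Proof.* Adding $Lx^k/k!$ maps $H^k_L$ onto $\mathcal S_k\cap H^k_{2L}$. Apply Theorem II.1. $\square$

### B. Approximate Shape Preservation

Let $R_n(\delta,V)$ be the minimax sup-norm risk over $\mathcal F$ among estimators with lag $\delta$ and $\sup_{\mathcal F}\mathbb E\mathcal V(\hat f)\le V$.

**Theorem VI.4.** *Let $k\ge2$ and $\psi:=\rho_n+\eta\min\{1,\eta/V\}^{k-1}$. For large $n$, uniformly in $\delta\in[0,1]$ and $V\ge0$, we have $R_n(\delta,V)\ge c\psi$. If $r\ge k$, then also $R_n(\delta,V)\le C(\log n)^{k/2}\psi$.*

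In particular, when $r=k$, a zero-lag estimator that attains the batch rate needs $V\ge c(\log n)^{-k/((k-1)(2k+1))}$. Its worst-case expected violation of the constraint cannot decay like any power of $n$.

*Proof.* The lower bound follows from Proposition III.2 and the unconstrained form of (3).

Let $r\ge k$. By Theorem II.1 we may assume $V>\eta$. We may also assume $\delta\le a/2$, since otherwise $\eta\le C\rho_n$. With $\ell$ as in Section V and a large constant $C'$, set

$$T:=\max\big\{\ell,\ (\rho_n/\eta)^{1/(k-1)},\ C'\sqrt{\log n}\,\eta/V\big\}.$$

Since $\eta\ell^{k-1}\le C\rho_n$, it suffices to attain risk $C\sqrt{\log n}\,\eta T^{k-1}$. If $T>a/2$, Theorem II.1 does so. Suppose $T\le a/2$.

Construct $\hat f$ as in Section V, but with $\hat G_j:=\max_{i\le j}Z_i$. Then $\max_j|e_j|\le\max_j|Z_j-G_j|$. By (15), (17), (18), (21) and the Gaussian maximal inequality,

$$\mathbb E\max_jH_j\le C\sqrt{\log n}\,\eta,\qquad\mathbb EU\le C\sqrt{\log n}\,(\rho_n+\eta\ell^{k-1}).$$

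Let $z:=\bar f-\hat f$, with $\bar f$ from Proposition VI.2. Extend $z$ to $[-T,0)$ by its $L_2[0,T]$-projection onto $\mathcal P$. By (11), on every interval of length $T$ in $[-T,1]$, the function $z$ is uniformly within $C\beta$ of $\mathcal P$, where

$$\beta:=\|\bar f-f\|_\infty+U+T^{k-1}\max_jH_j,\qquad\mathbb E\beta\le C\sqrt{\log n}\,\eta T^{k-1}.$$

Take a smooth kernel $K$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,k-1$. Put $z_T(x):=\int K(u)z(x-Tu)\,du$. Since $K$ reproduces $\mathcal P$ and $K^{(k)}$ annihilates it,

$$\|z-z_T\|_\infty\le C\beta,\qquad\|z_T^{(k)}\|_\infty\le C\beta T^{-k}.$$

The estimator $\hat f+z_T=\bar f-(z-z_T)$ has error at most $C\beta$. It has lag $\delta$, because $T+\delta\le a$. Its expected violation is at most $CT^{-k}\mathbb E\beta\le C\sqrt{\log n}\,\eta/T$, which is at most $V$ when $C'$ is large. $\square$

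### C. A Lower Bound in Probability

A large expected loss could be caused by rare events. The last result shows that a polynomial cost remains for the median loss.

**Theorem VI.5.** *Let $k\ge2$. There are $c,\delta_0>0$ such that, for large $n$ and $\delta\le\delta_0$, every $k$-monotone estimator with lag $\delta$ satisfies*

$$\sup_{f\in\mathcal F}\mathbb P\Big(\|\hat f-f\|_\infty\ge\frac{c}{\sqrt n\,\max\{\delta,\ell_n\}^{3/2}\log n}\Big)\ge\frac12.$$

At zero lag the threshold is $cn^{-(s-1)/(2s+1)}/\log n$, which exceeds $\rho_n$ by a power of $n$. For $k=2$ it equals $c\eta/\log n$.

*Proof.* We first record a one-sided estimate. If $u\in\mathcal S_k$, $[t,t+\Gamma]\subset(0,1)$, and $|u|\le\varepsilon$ on $[t+\Gamma/2,t+\Gamma]$, then the left derivative satisfies

$$(-1)^ku'(t)\le C\varepsilon/\Gamma.\tag{22}$$

For $k=2$ this follows from convexity. For $k\ge3$, the mean value theorem gives $k-1$ points of $[t+\Gamma/2,t+\Gamma]$, at least $\Gamma/(4k)$ apart, at which $|u'|\le8k\varepsilon/\Gamma$. The polynomial interpolating $u'$ there is $O(\varepsilon/\Gamma)$ at $t$. Since $u'$ is $(k-1)$-monotone, the interpolation remainder at $t$ is zero or has sign $(-1)^{k-1}$. This proves (22).

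*(1) The prior.* Use the hypotheses of Section III with uniform $\omega$. For each $\tau_i:=ib$ in $(1/2,3/4]$, independently draw $\Gamma_i\in\{0\}\cup[\ell,1/8]$ with

$$\mathbb P(\Gamma_i>x)=\frac{b}{80\max\{x,\ell\}\log N},\qquad0\le x<1/8.$$

Let $O:=\bigcup_i[\tau_i+b,\tau_i+b+\Gamma_i)$ and $e:=\hat f-f$. For a small constant $c_1$, put

$$\varepsilon:=c_1\lambda\ell^{k-1}/\log N,\qquad\mathcal E:=\{\|e\|_\infty<\varepsilon\}.$$

For large $N$ we have $\varepsilon\ge\lambda\ell^k$. It suffices to show that $\mathbb P(\mathcal E)\le1/2$ under this prior.

*(2) The error has large variation.* We have $\mathbb E\Gamma_i\le b/80$, and the $i$th interruption affects at most $4\Gamma_i/\ell$ blocks. The expected number of blocks that are not clean is thus at most $N/80$. By Markov's inequality, with probability at least $9/10$, at least $N/8$ blocks in $[1/2,3/4]$ are clean.

Condition on $O$ and on the signs of the blocks that are not clean. On a clean block, guess $\omega_j$ by choosing the candidate for $f'$ that is closer to $\hat f'$ in $L_1(B_j)$. A wrong guess forces $\int_{B_j}|e'|\ge\lambda\ell^k\|\varphi'\|_1$.

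By (C3), the two laws of the data in a clean block share a mixture component of weight $1/2$. Generate the blocks independently from these mixtures. Given the data and the set of blocks drawn from the shared components, the signs of those blocks are independent and uniform. Hence the number of wrong guesses stochastically dominates a binomial variable with one trial per clean block and success probability $1/4$. By (4), for large $N$, with probability at least $4/5$,

$$\int_{1/2}^{3/4}|e'|\ge\frac N{64}\lambda\ell^k\|\varphi'\|_1\ge6\theta\lambda\ell^{k-1}.\tag{23}$$

*(3) An accurate estimate has small error variation.* Define

$$X_i:=\sup_{\tau_i-b<t\le\tau_i}\big((-1)^ke'(t)-2\lambda(3b)^{k-1}\big)_+.$$

By (C2) and the lag condition, $X_i$ is measurable with respect to the $\sigma$-field $\mathcal G_i$ generated by $\omega$, the noise, and the $\Gamma_{i'}$ with $i'<i$. We claim that, on $\mathcal E$,

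$$X_i\max\{\Gamma_i,\ell\}\le C_1\varepsilon\quad\text{for all }i.\tag{24}$$

Let $t\in(\tau_i-b,\tau_i]$. If $\Gamma_i\ge\ell$, then $f$ agrees with some $p\in\mathcal P$ on $[\tau_i+2b,\tau_i+b+\Gamma_i]$. This interval contains $[t+\Gamma_i/2,t+\Gamma_i]$, and (C1) gives $|(f-p)'(t)|\le2\lambda(3b)^{k-1}$. Apply (22) to $\hat f-p$. If $\Gamma_i=0$, apply (22) to $\hat f-\mathsf T_tf$ on $[t,t+\ell]$, where it is bounded by $\varepsilon+2\lambda\ell^k\le3\varepsilon$. This proves (24).

Let $A_i:=\{\Gamma_iX_i>C_1\varepsilon\}$ and $\alpha_i:=\mathbb P(A_i\mid\mathcal G_i)$. The successive products of the variables $\exp(\alpha_i)\mathbf 1_{A_i^c}$ form a nonnegative supermartingale. No $A_i$ occurs on $\mathcal E$, so

$$\mathbb P\Big(\mathcal E,\ \sum_i\alpha_i>3\Big)\le\exp(-3).$$

On $\mathcal E$, (24) shows that either $X_i\le8C_1\varepsilon$ or $\alpha_i=bX_i/(80C_1\varepsilon\log N)$. Therefore $b\sum_iX_i\le C\varepsilon\log N$ on $\mathcal E\cap\{\sum_i\alpha_i\le3\}$. On this event $|\int_{1/2}^{3/4}e'|\le2\varepsilon$, and hence

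$$\int_{1/2}^{3/4}|e'|\le2b\sum_iX_i+\lambda(3b)^{k-1}+2\varepsilon\le(Cc_1+3\theta)\lambda\ell^{k-1}.$$

For small $c_1$, this is incompatible with (23). Thus $\mathbb P(\mathcal E)\le1/5+\exp(-3)<1/2$. $\square$

## VII. CONCLUSION

For equispaced Gaussian regression with a warm-up period, we have determined the order of the minimax sup-norm risk of irrevocable $k$-monotone estimators, for every lag and every Hölder order $r>k-1$. Preserving the shape is free for $k=1$. For $k\ge2$, it reduces the zero-lag accuracy to that of estimating the $(k-1)$th derivative, and the batch rate returns only at a lag far longer than the bandwidth.

The estimator uses knowledge of $r$, $L$ and $\sigma$. We have not determined the exact order of the median loss, or of $R_n(\delta,V)$ for general $V$ when $r<k$.
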